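# Linear Two-timescale Stochastic Approximation with Markovian Noise: General Step Sizes and the Exact Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known finite-time bounds for linear two-timescale stochastic approximation (SA) use step sizes that are small or vanishing, and that are constant or decrease regularly. We prove a dimension-free $L^p$ bound, $1<p<\infty$, for bounded deterministic schedules whose two timescales are separated only on average. The noise is a uniformly ergodic Markov chain with unbounded coefficients. The bound holds under two one-timescale stability conditions, which are also necessary for the exponential forgetting that it asserts. One fixed problem attains the bound for every schedule of small steps. For the mean square theorems of Kaledin et al. (2020), the result removes the condition $\gamma_k^2=O(\beta_k)$ and replaces the small upper limit on the fast step size by an exact threshold. Past that threshold, bounded i.i.d. noise can produce the exact rate $\beta_k^{1-1/\alpha}$ for any $\alpha\in(1,2)$.

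**Keywords:** stochastic approximation, two timescales, Markovian noise, random matrix products

## 1 Introduction

Two-timescale SA (Borkar, 1997) solves a pair of coupled equations by updating one unknown slowly and the other quickly. Its linear version includes the gradient temporal difference methods of reinforcement learning. With $z_k=(\theta_k,w_k)$ it reads
$$z_{k+1}=z_k+D_kH(X_{k+1},z_k),\qquad H(x,z)=\tilde b(x)-\tilde A(x)z,\qquad D_k=\operatorname{diag}(\beta_kI,\gamma_kI).\tag{1}$$
Here $(X_k)$ is a Markov chain with kernel $P$. The blocks of $H,\tilde b,\tilde A$ are written $H_i,\tilde b_i,\tilde A_{ij}$, where index 1 refers to the slow variable $\theta$.

Konda and Tsitsiklis (2004) found that the mean square errors of $\theta_k$ and $w_k$ have asymptotic orders $\beta_k$ and $\gamma_k$. Kaledin, Moulines, Naumov, Tadic and Wai (2020), cited below as [K], proved these rates in finite time, without projection and with Markovian noise. They require monotone and slowly varying steps, a small ratio $\beta_k/\gamma_k$ at every $k$, and a small $\gamma_k$. In the Markovian case they also require bounded noise and $\gamma_k^2=O(\beta_k)$. Later papers sharpened the conclusions for particular polynomial or constant schedules. We ask which conditions on the step sizes are really needed, and what the error is when the others are dropped.

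**Contributions**

- *A bound for general schedules.* Theorem 1 needs no monotonicity, no slow variation and no smallness of $\gamma_k$. It covers cyclic and nested-loop schedules, and noise with any moment $p>1$.
- *Exact stability conditions.* Theorem 2 is a converse to Theorem 1. Theorem 3 identifies the supremum of the admissible upper limits for a monotone fast step size.
- *Tightness.* Theorem 8 matches the upper bound schedule by schedule. Theorem 9 gives exact rates for a fixed fast step, on both sides of the mean square threshold.

Section 2 states the upper bounds and Section 3 proves the two central theorems. Section 4 treats tightness and Section 5 gives examples. The remaining proofs are in the appendices.

**Notations** We write $|\cdot|$ for the Euclidean and operator norms, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\operatorname{osc}f=\sup_{x,x'}|f(x)-f(x')|$. Throughout,
$$1<p<\infty,\qquad q=\min(p,2),\qquad \nu=1-1/q.$$
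The smallest real part of an eigenvalue of $M$ is $\lambda(M)$. We set $\Pi(\theta,w)=\theta$ and $Jw=(0,w)$. In matrix products, later factors stand on the left. The chain is Markov for a filtration $(\mathcal F_k)$, its initial law is arbitrary, and $z_0$ is $\mathcal F_0$-measurable.

For a random matrix $B$ that is a function of $X_{j+1},X_{j+2},\dots$, put
$$[B]=\sup_{x,\ |u|=1}\mathbb E\big[|Bu|^p\mid X_j=x\big]^{1/p}.$$
The starting time $j$ will be clear from $B$. By the Markov property, $\|BZ\|_p\le[B]\,\|Z\|_p$ for $\mathcal F_j$-measurable $Z$. Hence $[\cdot]$ is submultiplicative over consecutive time intervals.

## 2 The Linear Two-timescale Scheme and Main Results

**H1.** The kernel $P$ has an invariant law $\mu$. There are $R\ge0$ and $\varrho\in(0,1)$ such that, with $\rho_m=R\varrho^m$,
$$\operatorname{osc}(P^mf)\le\rho_m\sup_xP|f|(x)$$
for all $m\ge1$ and all vector-valued $f$ with $P|f|$ bounded.

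This is uniform ergodicity. For i.i.d. data one can take $R=0$. Write $A=\mu\tilde A$ and $b=\mu\tilde b$, with blocks $A_{ij}$ and $b_i$.

**H2.** We have $[\tilde A(X_1)]\le L$. There is $z^\star=(\theta^\star,w^\star)$ with $Az^\star=b$, and $\varepsilon:=\sup_x\mathbb E[|H(X_1,z^\star)|^p\mid X_0=x]^{1/p}$ is finite.

Define the slow and fast clocks by $s_{j,k}=\sum_{i=j}^{k-1}\beta_i$ and $t_{j,k}=\sum_{i=j}^{k-1}\gamma_i$.

**H3.** The steps are deterministic, $\beta_k\ge0$, $0\le\gamma_k\le\bar\gamma$, and $s_{j,k}\le\kappa(1+t_{j,k})$ for all $j\le k$.

The last inequality follows from $\beta_k\le\kappa\gamma_k$. It also holds for a nested loop that alternates $m$ purely fast steps of size $\gamma$ with one purely slow step of size $\beta\le\kappa\min(1,m\gamma)$.

Consider the products
$$\Psi_{j,k}=\prod_{i=j}^{k-1}\big(I-D_i\tilde A(X_{i+1})\big),\qquad \Phi_{j,k}=\prod_{i=j}^{k-1}\big(I-\gamma_i\tilde A_{22}(X_{i+1})\big),\qquad \Gamma_{j,k}=\prod_{i=j}^{k-1}(I-\beta_i\Delta_i),$$
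where
$$\Delta_k=A_{11}-\sum_{i<k}\gamma_i\,\mu(N_{i+1,k}\tilde A_{21}),\qquad N_{j,k}(x)=\mathbb E[\tilde A_{12}(X_{k+1})\Phi_{j,k}\mid X_j=x].\tag{2}$$
If $\theta$ is frozen and only the fast recursion runs, then $-\Delta_k$ is the slope in $\theta$ of the mean slow update under the stationary chain. It is deterministic and does not depend on $(\beta_k)$. The two stability conditions ask for $K\ge1$ and $a_f,a_s>0$ such that, for all $j\le k$,
$$\textbf{(F)}\quad[\Phi_{j,k}]\le Ke^{-a_ft_{j,k}},\qquad\qquad\textbf{(S)}\quad|\Gamma_{j,k}|\le Ke^{-a_ss_{j,k}}.$$

**General Step Sizes** Fix a rate $a>0$ and a horizon $n$. For $k<n$ define
$$\omega_k=\beta_ke^{-as_{k,n}}+\gamma_k\sum_{k<i<n}\beta_ie^{-a_ft_{k,i}-as_{i,n}},\qquad \omega'_k=\gamma_ke^{-a_ft_{k,n}}.\tag{3}$$
The two terms of $\omega_k$ measure the influence of $X_{k+1}$ on $\theta_n$, directly and through $w$. For nonnegative weights $u=(u_k)_{k<n}$ put
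$$\sigma(u)=\Big(\sum_{k<n}u_k^q\Big)^{1/q},\qquad \mathsf B(u)=\sum_{j<k<n}u_k\,\rho_{k-j}(\beta_j+\gamma_j).$$
Finally, let $V_0=\|z_0-z^\star\|_p$.

**Theorem 1.** *Assume H1–H3, (F) and (S), and let $0<a<a_s$. There are $\kappa_0>0$ and $C$, depending only on $p,L,R,\varrho,\bar\gamma,K,a_f,a_s,a$, such that the following holds when $\kappa\le\kappa_0$. For all $j\le n$,*
$$[\Psi_{j,n}]\le Ce^{-as_{j,n}},\qquad[\Psi_{j,n}J]\le C(\kappa+e^{-a_ft_{j,n}}).\tag{4}$$
*For all $n$,*
$$\|\theta_n-\mathbb E\theta_n\|_p\le C\{e^{-as_{0,n}}V_0+\varepsilon\sigma(\omega)\},\tag{5}$$
$$\|\theta_n-\theta^\star\|_p\le C\{e^{-as_{0,n}}V_0+\varepsilon\sigma(\omega)+\varepsilon\mathsf B(\omega)\},\tag{6}$$
$$\|z_n-z^\star\|_p\le C\{e^{-as_{0,n}}V_0+\varepsilon\sigma(\omega+\omega')+\varepsilon\mathsf B(\omega+\omega')\}.\tag{7}$$

By (4), every initial error is forgotten on the slow clock, and an error in $w$ alone falls to $O(\kappa)$ on the fast clock. This property is equivalent to (F) and (S), up to an arbitrarily small loss in the rates.

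**Theorem 2.** *Assume H1–H3, and suppose that (4) holds with constants $(C',a',a_f')$ in place of $(C,a,a_f)$. Let $0<a_s<a'$ and $0<a_f<a_f'$. There is $\kappa_0>0$, depending only on these five numbers and on $p,L,R,\varrho,\bar\gamma$, such that $\kappa\le\kappa_0$ implies (F) and (S) with $K=2C'$.*

**Admissible Step Sizes** The usual assumption on the mean field is the following.

**H4.** $\lambda(A_{22})>0$ and $\lambda(\Delta)>0$, where $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$.

If the constant sequence $\gamma_k\equiv\gamma>0$ satisfies (F), define
$$U=\gamma\sum_{m\ge0}N_{0,m},\qquad\Delta(\gamma)=\mu(\tilde A_{11}-U\tilde A_{21})=\lim_k\Delta_k.\tag{8}$$
Let $\mathcal G_p$ be the set of $\gamma>0$ that satisfy (F) and $\lambda(\Delta(\gamma))>0$. Put
$$\gamma_p^\star=\inf\{\gamma>0:\gamma\notin\mathcal G_p\}.$$

**Theorem 3.** *Assume H1–H4. The constants and smallness thresholds below may depend on the problem, the chosen rates and $\bar\gamma$, but not otherwise on the schedule.*

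*(a) Let $0<a_f<\lambda(A_{22})$ and $0<a_s<\lambda(\Delta)$. If $\bar\gamma$ and $\kappa$ are small enough, every schedule satisfies (F) and (S).*

*(b) If $R=0$ and (F) holds with given constants, then (S) holds for any $0<a_s<\lambda(\Delta)$ once $\kappa$ is small enough.*

*(c) We have $\gamma_p^\star>0$. If $\bar\gamma<\gamma_p^\star$ and $\kappa$ is small enough, all schedules with nonincreasing $(\gamma_k)$ satisfy (F) and (S) with common constants.*

*(d) If $\gamma\notin\mathcal G_p$, no fixed constants make (4) hold for $\gamma_k\equiv\gamma$, $\beta_k\equiv\kappa\gamma$ and arbitrarily small $\kappa$. In particular, (c) is false for every $\bar\gamma>\gamma_p^\star$.*

**Convergence Rate** Call a schedule *$c$-regular* if both sequences are positive and nonincreasing, $\beta_k\le\kappa\gamma_k$, and
$$\max(\beta_k/\beta_{k+1},\ \gamma_k/\gamma_{k+1})\le1+c\beta_k.$$
The step size assumption A2 of [K] implies this with $c=a_\Delta/16$. Here $a_\Delta$ is their contraction rate for $I-\beta\Delta$, so $a_\Delta\le\lambda(\Delta)$.

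**Corollary 4.** *In Theorem 1, let the schedule be $c$-regular with $c<a$ and $\kappa$ small enough. Then, with $C$ depending also on $c$,*
$$\|\theta_n-\theta^\star\|_p\le C\{e^{-as_{0,n}}V_0+\varepsilon(\beta_n^\nu+R\gamma_n)\},\qquad\|z_n-z^\star\|_p\le C\{e^{-as_{0,n}}V_0+\varepsilon\gamma_n^\nu\}.\tag{9}$$

The tracking error $w_n-A_{22}^{-1}(b_2-A_{21}\theta_n)$ is linear in $z_n-z^\star$, so it obeys the second bound. For $p=2$, the steady-state mean square errors are $O(\beta_n+R^2\gamma_n^2)$ and $O(\gamma_n)$. The case $R=0$ gives the rates of Theorem 1 of [K], and the case $\gamma_n^2=O(\beta_n)$ gives those of their Theorem 2. By Theorem 3(c), the fast steps may now be bounded by any $\bar\gamma<\gamma_2^\star$.

In one respect we assume more than [K]. Instead of H1–H2, they use one of the following noise conditions.

- **(M)** $H(X_{k+1},z_k)=b-Az_k+d_{k+1}$, with martingale differences satisfying $\|d_{k+1}\|_2\le L(1+\|z_k\|_2)$.
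- **(P)** $H(x,z)=b-Az+\hat H(x,z)-P\hat H(x,z)$, where $\hat H$ is affine in $z$ with bounded coefficients.

Example 3 shows that (P) is too weak for general schedules. For regular ones it suffices. The next statement therefore contains both theorems of [K], up to the values of the constants.

**Proposition 5.** *Let $p=2$, assume H4, and let $c<a<\lambda(\Delta)$. For $c$-regular schedules with $\gamma_0$ and $\kappa$ small enough, (9) holds with $\varepsilon=1$, $R=0$ under (M), and with $\varepsilon=R=1$ under (P).*

**Comparison to Related Works** Three later results are closest to ours.

- Haque et al. (2024) find the exact leading constant for finite chains, with $\beta_k\propto1/k$ and $\gamma_k\propto k^{-\xi}$, $1/2<\xi<1$. Theorem 1 does not identify that constant.
- Kwon et al. (2024) discovered that, for constant steps, the slow iterate has variance of order $\beta$ and bias of order $\gamma$. Their bounds hold up to logarithmic factors. They assume bounded noise and a condition of the form $\gamma\log(1/\beta)\lesssim1$. Corollary 4 removes the logarithms and both restrictions.
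- Butyrin et al. (2025) bound moments of order $p\ge2$ for bounded noise and polynomial steps with exponents in $(1/2,1)$.

These papers do not treat irregular schedules, large nonvanishing fast steps or infinite variance, and they prove no converse. The recent nonlinear results of Lamouri et al. (2026) and Singh et al. (2026) use bounded or projected iterates.

Several ingredients have a history. Stability of random products through averaging over windows appears, for one timescale, in Guo and Ljung (1995) and Durmus et al. (2021). Huang et al. (2002) and Défossez and Bach (2015) describe ranges of stable step sizes for one timescale. Treating a fast iterate with fixed gain as part of the noise, through a Poisson equation, is classical (Benveniste et al., 1990). Lauand and Meyn (2024) do so for deterministic probing signals and a small fast gain, and we do so in Theorem 9. For one timescale, the exponent $1-1/p$ is known (see Chandak et al., 2026), and so are the heavy tails caused by large steps (Kesten, 1973; Gürbüzbalaban et al., 2021).

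## 3 Convergence Analysis

We first show that the homogeneous recursion is stable. We then bound the influence of each sample on the final iterate, and add these influences along a Doob martingale.

Translate the variables so that $z^\star=0$. Then $\mu\tilde b=0$. Take $\kappa\le(1+\bar\gamma)^{-1}$, so that $\beta_k\le1$. Shifting a clock index by one then changes an exponential by a bounded factor. For each $c>0$, Lemma 10 gives
$$\sum_{k\ge j}\gamma_ke^{-ct_{j,k}}+\sum_{k<n}\gamma_ke^{-ct_{k,n}}+\sum_{k<n}\beta_ke^{-cs_{k,n}}\le C,\qquad\sum_{k\ge j}\beta_ke^{-ct_{j,k}}\le C\kappa.\tag{10}$$
When (S) is assumed we also take $\kappa\le a_f/(4a_s)$. By H3,
$$e^{-a_ft_{j,k}}\le Ce^{-a_ft_{j,k}/2-2a_ss_{j,k}}.\tag{11}$$

For martingale differences $d_k$ in a Hilbert space, $\|\sum d_k\|_p$ and $\|(\sum|d_k|^2)^{1/2}\|_p$ are comparable, with constants depending only on $p$ (Burkholder, 1988). In particular,
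$$\Big\|\sum_kd_k\Big\|_p\le C_p\Big(\sum_k\|d_k\|_p^q\Big)^{1/q}.\tag{12}$$

**Lemma 6.** *Assume H1. Let $y_j$ be deterministic and $y_{k+1}=y_k+g_k(X_{k+1},y_k)$ for $j\le k<n$. Suppose that $g_k(x,\cdot)$ is affine and that $P|g_k(\cdot,y)|^p$ is bounded for each $y$. For a matrix $\Lambda$, let $f_k(x,y)$ be the mean of $\Lambda y_n$ when the recursion starts from $(X_k,y_k)=(x,y)$. Let $Q_k(x)$ be its linear part in $y$. Then*
$$f_k(\cdot,y)=\Lambda y+\sum_{i=k}^{n-1}P^{i-k+1}\{Q_{i+1}g_i(\cdot,y)\}.\tag{13}$$
*If moreover $(P|Q_{k+1}g_k(\cdot,y)|^p)^{1/p}\le u_kh(y)$ for all $k$ and $y$, then*
$$\|\Lambda y_n-\mathbb E\Lambda y_n\|_p\le C\sigma(u)\max_{j\le k<n}\|h(y_k)\|_p,$$
*where $C$ depends only on $p,R,\varrho$.*

*Proof.* Since $f_{k+1}$ is affine in $y$, the Markov property gives $f_k(\cdot,y)=P\{f_{k+1}(\cdot,y)+Q_{k+1}g_k(\cdot,y)\}$. Backward induction from $f_n=\Lambda y$ proves (13). Consequently,
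$$\mathbb E[\Lambda y_n\mid\mathcal F_{k+1}]=\Lambda y_k+\sum_{i=k}^{n-1}P^{i-k}\{Q_{i+1}g_i(\cdot,y_k)\}(X_{k+1}).$$
Subtract the conditional mean given $\mathcal F_k$, and call the result $d_{k+1}$. Applying H1 to the terms $i>k$ gives
$$\|d_{k+1}\|_p\le\Big(2u_k+\sum_{i>k}\rho_{i-k}u_i\Big)\|h(y_k)\|_p.$$
Now use (12) and Young's convolution inequality in $\ell^q$. The remaining term $f_j(X_j,y_j)-\mathbb E\Lambda y_n$ has norm at most $\sum_i\rho_{i-j+1}u_ih(y_j)$, by (13) and H1. ∎

### 3.1 Proof of Theorem 1

**Step 1: Averaging over a window of slow time**

**Proposition 7.** *Assume H1–H3 and (F). For each $T>0$ there is $C_T$, independent of $\kappa$ and of the schedule, such that*
$$[\Pi\Psi_{j,n}-\Gamma_{j,n}\Pi]\le C_T\kappa^\nu\qquad\text{whenever }s_{j,n}\le T.$$

*Proof.* Fix $X_j=x$ and a unit vector $z_j$, and let $z_k=\Psi_{j,k}z_j$ for $j\le k\le n$. Then
$$w_k=\Phi_{j,k}w_j-\sum_{i=j}^{k-1}\gamma_i\Phi_{i+1,k}\tilde A_{21}(X_{i+1})\theta_i.\tag{14}$$
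By (F), $|N_{i,k}|\le Ce^{-a_ft_{i,k}}$, so $|\Delta_k|\le C$. The deterministic sequence $\bar\theta_k=\Gamma_{j,k}\theta_j$ therefore satisfies
$$|\bar\theta_k|\le C_T,\qquad|\bar\theta_k-\bar\theta_i|\le C_Ts_{i,k}\le C_T\kappa(1+t_{i,k}).$$
Define $\bar w_k$ by (14) with $\bar\theta_i$ in place of $\theta_i$. By (F) and (10),
$$\|\bar w_k\|_p\le C_T,\qquad\|w_k-\bar w_k\|_p\le C\max_{i\le k}\|\theta_i-\bar\theta_i\|_p.$$
Put
$$e_k=\tilde A_{11}(X_{k+1})\bar\theta_k+\tilde A_{12}(X_{k+1})\bar w_k-\Delta_k\bar\theta_k,\qquad S_l=\sum_{k=j}^{l-1}\beta_ke_k.$$
Subtracting the recursions for $\theta$ and $\bar\theta$ gives
$$\|\theta_l-\bar\theta_l\|_p\le\|S_l\|_p+C\sum_{k=j}^{l-1}\beta_k\max_{i\le k}\|\theta_i-\bar\theta_i\|_p.$$
By Gronwall's lemma, it suffices to show $\|S_l\|_p\le C_T\kappa^\nu$ for $l\le n$.

For the mean, we have
$$\mathbb Ee_k=P^{k+1-j}\tilde A_{11}(x)\bar\theta_k+N_{j,k}(x)w_j-\sum_{i=j}^{k-1}\gamma_iP^{i+1-j}(N_{i+1,k}\tilde A_{21})(x)\bar\theta_i-\Delta_k\bar\theta_k.$$
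Replace each power of $P$ by $\mu$ and each $\bar\theta_i$ by $\bar\theta_k$, and compare with (2). The terms $i<j$ of (2) add up to $O(e^{-a_ft_{j,k}})$. Hence
$$|\mathbb Ee_k|\le C_T\Big\{\rho_{k+1-j}+e^{-a_ft_{j,k}}+\sum_{i=j}^{k-1}\gamma_ie^{-a_ft_{i,k}}\big(\rho_{i+1-j}+\kappa(1+t_{i,k})\big)\Big\}.$$
Multiply by $\beta_k$ and sum over $k$. By (10) and $\beta_k\le C\kappa$, we get $|\mathbb ES_l|\le C_T\kappa$.

For the fluctuation, apply Lemma 6 to $y_k=(S_k,\bar w_k)$, with $\Lambda y=S$ and horizon $l$. Here $Q_k=(I,\sum_{i=k}^{l-1}\beta_iN_{k,i})$. We may thus take $h(y)=1+|\bar w|$ and
$$u_k=C_T\Big(\beta_k+\gamma_k\sum_{k<i<l}\beta_ie^{-a_ft_{k,i}}\Big).$$
By (10), $\max u_k\le C_T\kappa$ and $\sum u_k\le C_T$. Therefore $\sigma(u)\le C_T\kappa^\nu$. ∎

**Step 2: Stability and the influence of one sample**

Keep the notation of the last proof. Proposition 7 and (S) give $\|\theta_k\|_p\le Ke^{-a_ss_{j,k}}+C_T\kappa^\nu$. Insert this in (14) and use (10) and (11). The result is
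$$[\Psi_{j,n}]\le C_1e^{-a_ss_{j,n}}+C_T\kappa^\nu\qquad(s_{j,n}\le T),$$
where $C_1$ does not depend on $T$. Choose $T$ as in Lemma 11, and then choose $\kappa_0$ small. That lemma gives the first bound in (4).

Telescoping $\Psi_{i,n}J\Phi_{j,i}$ over $i$ gives
$$\Psi_{j,n}J-J\Phi_{j,n}=-\sum_{i=j}^{n-1}\beta_i\Psi_{i+1,n}\Pi^\top\tilde A_{12}(X_{i+1})\Phi_{j,i}.\tag{15}$$
The right side has $[\cdot]$-norm at most $C\sum_{i=j}^{n-1}\beta_ie^{-a_ft_{j,i}-as_{i,n}}\le C\kappa$. This proves the second bound in (4). Since $D_k=\beta_k\Pi^\top\Pi+\gamma_kJJ^\top$ and $\Pi J=0$, it also proves
$$[\Pi\Psi_{k+1,n}D_k]\le C\omega_k,\qquad[\Psi_{k+1,n}D_k]\le C(\omega_k+\omega'_k).\tag{16}$$

**Step 3: Bounding the error**

Return to (1). The initial value contributes $\Psi_{0,n}z_0$, which is controlled by (4). We may therefore take $z_0=0$.

Apply Lemma 6 with $g_k=D_kH$ and $h(z)=\varepsilon+L|z|$. Let $(\Lambda,u)$ be either $(\Pi,\omega)$ or $(I,\omega+\omega')$. By (16), $|Q_{k+1}D_k|\le Cu_k$. With $m_n=\max_{k\le n}\|z_k\|_p<\infty$, we obtain
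$$\|\Lambda z_n-\mathbb E\Lambda z_n\|_p\le C\sigma(u)(\varepsilon+m_n),\qquad\mathbb E[\Lambda z_n\mid X_0]=\sum_{k<n}P^{k+1}(Q_{k+1}D_k\tilde b)(X_0).\tag{17}$$
By (10), $\sum\omega_k\le C$ and $\max\omega_k\le C\kappa$. Thus (17) gives
$$\|\theta_n\|_p\le C\varepsilon+C\kappa^\nu(\varepsilon+m_n).$$
Solving the fast recursion as in (14) gives $\|w_n\|_p\le C(\varepsilon+\max_{k\le n}\|\theta_k\|_p)$. Hence $m_n\le C\varepsilon+C\kappa^\nu m_n$. After reducing $\kappa_0$, we get $m_n\le C\varepsilon$. This proves (5).

In the second formula of (17), replacing $P^{k+1}$ by $\mu$ costs at most $C\varepsilon\sum_k\rho_{k+1}u_k\le C\varepsilon\sigma(u)$. The linear part of (13) reads
$$Q_{k+1}=\Lambda-\sum_{k<i<n}P^{i-k}(Q_{i+1}D_i\tilde A).$$
So H1 gives $\operatorname{osc}Q_{k+1}\le C\sum_{i>k}\rho_{i-k}u_i$. Because $\mu\tilde b=0$,
$$\sum_{k<n}|\mu(Q_{k+1}D_k\tilde b)|\le\varepsilon\sum_{k<n}(\beta_k+\gamma_k)\operatorname{osc}Q_{k+1}\le C\varepsilon\,\mathsf B(u).$$
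This proves (6) and (7). ∎

### 3.2 Proof of Theorem 2

Let $t_{j,n}\le T$, so that $s_{j,n}\le\kappa(1+T)$. The identity (15) and the assumed bounds give
$$[\Phi_{j,n}]\le C'(\kappa+e^{-a_f't_{j,n}})+C'L\kappa(1+T)\max_{j\le i\le n}[\Phi_{j,i}].$$
The same inequality holds for every endpoint between $j$ and $n$. For small $\kappa$, the maximum is therefore at most $4C'$, and
$$[\Phi_{j,n}]\le C'e^{-a_f't_{j,n}}+C_T\kappa.$$
Lemma 11, applied with the fast clock, gives (F).

Proposition 7 now applies. It gives $|\Gamma_{j,n}|\le C'e^{-a's_{j,n}}+C_T\kappa^\nu$ when $s_{j,n}\le T$. Lemma 11, applied with the slow clock, gives (S). ∎

## 4 Tightness of the Error Bounds

Both noise terms in (6) are needed for every schedule of small steps. Only an arbitrarily small change in the three decay rates separates the upper and lower bounds.

**Theorem 8.** *Let $p=2$ and $\varrho\in(0,1)$. There is a problem with bounded coefficients, $A_{22}=\Delta=I_2$ and $z_0=z^\star$, which satisfies H1 with $\rho_m=2\varrho^m$ and has the following property. For each $\eta\in(0,1)$ there is $h>0$ such that every schedule with values in $[0,h]$ satisfies*
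$$\mathbb E|\theta_n-\theta^\star|^2\ge\sigma(\omega)^2+\mathsf B(\omega)^2\qquad\text{for all }n.$$
*The right side is computed with $a=a_f=1+\eta$ and $\rho_m=((1-\eta)\varrho)^m$.*

The second term of $\omega_k$ can dominate. Fix small $\kappa$ and $h$, and take $\beta_k\equiv\beta$. Let $\gamma_k=\beta/\kappa$, except for one step of size $h$ every $\lceil\kappa/\beta\rceil$ iterations. For large $n$, order $1/\kappa$ of the weights have order $h\kappa$. The mean square error is then at least of order $h^2\kappa$, however small $\beta$ is. So the familiar rate $O(\beta_n)$ does depend on the regularity of the fast steps.

Next we fix the fast step, without assuming that it is small. For $\gamma\in\mathcal G_p$ define
$$\theta^\gamma=\Delta(\gamma)^{-1}\mu(\tilde b_1-U\tilde b_2),\qquad G_{k,n}=\prod_{i=k}^{n-1}(I-\beta_i\Delta(\gamma)),$$
and consider the fast recursion with the slow variable frozen at $\theta^\gamma$:
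$$v_{k+1}=v_k+\gamma H_2(X_{k+1},\theta^\gamma,v_k).\tag{18}$$
For i.i.d. data, $U=A_{12}A_{22}^{-1}$, $\Delta(\gamma)=\Delta$ and $\theta^\gamma=\theta^\star$.

**Theorem 9.** *Assume H1, H2 and $V_0<\infty$. Let $\gamma_k\equiv\gamma\in\mathcal G_p$ and $\beta_k=c_\beta(k+1)^{-\upsilon}$, with $c_\beta>0$ and $0<\upsilon\le1$. If $\upsilon=1$, assume $c_\beta\lambda(\Delta(\gamma))>1/2$.*

*(a) We have $\|\theta_n-\theta^\gamma\|_p=O(\beta_n^\nu)$.*

*(b) If $p=2$, then, with the matrix $\Sigma_\gamma\succeq0$ defined in Appendix B,*
$$\mathbb E|\theta_n-\theta^\gamma|^2=\sum_{k<n}\beta_k^2\operatorname{Tr}(G_{k+1,n}\Sigma_\gamma G_{k+1,n}^\top)+o(\beta_n).$$
*The sum has exact order $\beta_n$ unless $\Sigma_\gamma=0$.*

*(c) Let the data be i.i.d., the coefficients bounded and $z_0$ deterministic. Suppose that, for some $\alpha\in(1,2)$:*

- *$\gamma\in\mathcal G_p$ for all $p\in(1,\alpha)$;*
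- *the stationary law of (18) satisfies $\mathbb P(|v|>y)\asymp y^{-\alpha}$ for $y\ge1$;*
- *$Z=\tilde A_{12}-U\tilde A_{22}$ satisfies $\mathbb P(Z(X_1)u\ne0)>0$ for every $u\ne0$.*

*Then, for every $p\in(1,\alpha)$,*
$$\|\theta_n-\theta^\star\|_p\asymp\beta_n^{1-1/\alpha}\qquad(n\to\infty).$$

Both theorems are proved in Appendix B.

## 5 Examples, Conclusions

**Example 1 (the slow recursion can fail first).** Let $X_k=\pm1$, with $\mathbb E[X_{k+1}\mid X_k]=\varrho X_k$. Take $\tilde A_{11}=\tilde A_{22}=1$ and $\tilde A_{12}(x)=\tilde A_{21}(x)=2x$. Then $\Delta=1$, and (F) holds for constant $\gamma$ exactly when $\gamma<2$. Formula (8) gives
$$\Delta(\gamma)=1-\frac{4\gamma\varrho}{1-\varrho+\gamma\varrho},\qquad\gamma_p^\star=\min\Big\{2,\frac{1-\varrho}{3\varrho}\Big\}.$$
So with Markovian noise, H4 and a stable fast recursion do not imply (S).

**Example 2 (a change of rate).** Take i.i.d. scalar data with $\tilde A_{11}=\tilde b_1=0$, $\tilde A_{12}=-1$ and $\tilde A_{21}=1$. Let $\tilde A_{22}$ be uniform on $[0,2]$, and let $\tilde b_2$ be an independent random sign. Take $z_0=0$ and $\beta_k=1/(k+1)$. Here $\Delta=1$, $z^\star=0$ and $\gamma_2^\star=3/2$. Theorem 9(b) gives
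$$n\,\mathbb E\theta_n^2\to\Sigma_\gamma=1+\tfrac13\mathbb Ev^2=\frac{6-3\gamma}{6-4\gamma}\qquad(0<\gamma<3/2).$$

For $\gamma\ge1/2$,
$$\mathbb E|1-\gamma\tilde A_{22}|^\alpha=\frac{1+(2\gamma-1)^{\alpha+1}}{2\gamma(\alpha+1)}.$$
If $3/2<\gamma<1+2^{-1/2}$, this equals 1 at a unique $\alpha\in(1,2)$, and it is below 1 at smaller positive exponents. Every $\alpha\in(1,2)$ occurs in this way.

Goldie (1991, Theorem 4.1) covers the scalar equation $v\overset d=Mv+Q$. For bounded $(M,Q)$, suppose that $\mathbb E|M|^\alpha=1$, that $\log|M|$ is nonarithmetic, and that there is no almost sure fixed point. Then $y^\alpha\mathbb P(|v|>y)$ has a positive finite limit. These conditions hold here, so Theorem 9(c) gives
$$\|\theta_n\|_p\asymp n^{-(1-1/\alpha)}\qquad(1<p<\alpha).$$

**Example 3 (H1 cannot be replaced by (P)).** On $\{0,1,2,\dots\}$, let the chain move from $x\ge1$ to $x-1$. From $0$ it moves to $2\ell$ with probability proportional to $(1+\ell)^{-3}$, $\ell\ge0$. It is irreducible, aperiodic and positive recurrent. The function $f(x)=(-1)^x\mathbf 1_{x>0}$ equals $\hat f-P\hat f$ for the bounded function $\hat f=-\mathbf 1_{\{x\text{ odd}\}}$.

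Take $\tilde A_{22}=1+2f$, so that $A_{22}=1$. Let $\gamma_k=\gamma$ for odd $k$ and $\gamma_k=0$ for even $k$. From $X_0=0$, the event $X_1\ge2n$ has probability of order $n^{-2}$, and on it $\Phi_{0,2n}=(1+\gamma)^n$. The moments therefore diverge for every $\gamma>0$.

**Conclusions** Once the timescales are separated on average, stability of (1) is decided by the fast recursion and by one deterministic slow recursion. The error is then described by the weights (3). We have not optimized $\kappa_0$ or the dependence of the constants on the mixing time. Data-dependent step sizes and the boundary case $\alpha=2$ are not covered.

## Appendix A. Detailed Proofs for Section 2

### A.1 Proof of Theorem 3

**Condition (F) for small steps.** Regard the fast recursion as the slow part of an auxiliary scheme. Give this scheme an uncoupled scalar fast variable, with coefficient 1 and step size 1. It satisfies H3 with $\kappa=\bar\gamma$, and it satisfies (F) trivially. Its matrices (2) all equal $A_{22}$. By Lemma 12, it satisfies (S) with any given rate below $\lambda(A_{22})$ once $\bar\gamma$ is small. The first bound in (4) for the auxiliary scheme gives (F) for the original one.

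**An estimate of $\Delta_k$.** Assume (F). The Markov property gives $N_{j,k}=P\{N_{j+1,k}(I-\gamma_j\tilde A_{22})\}$ for $j<k$, and $N_{k,k}=P\tilde A_{12}$. Hence
$$N_{j,k}=P^{k-j+1}\tilde A_{12}-\sum_{i=j}^{k-1}\gamma_iP^{i-j+1}(N_{i+1,k}\tilde A_{22}).\tag{19}$$
By H1 and (10), $\sum_{j\le k}\operatorname{osc}N_{j,k}\le CR$.

Put $W=A_{22}^{-1}A_{21}$. Integrate (19) at $j=0$ against $\mu$ and combine it with (2):
$$\Delta_k-\Delta=\mu(N_{0,k})W-\sum_{i<k}\gamma_i\,\mu\{N_{i+1,k}(\tilde A_{21}-\tilde A_{22}W)\}.$$
The function $\tilde A_{21}-\tilde A_{22}W$ has mean zero. Given $j\le k$, bound the terms $i\ge j$ through the oscillation of $N_{i+1,k}$, and the other terms through its norm. This gives
$$|\Delta_k-\Delta|\le C\Big(e^{-a_ft_{j,k}}+R\max_{j\le i<k}\gamma_i\Big).\tag{20}$$

**Parts (a) and (b).** By (20) and (10),
$$\sum_{k=j}^{n-1}\beta_k|\Delta_k-\Delta|\le C\kappa+CR\bar\gamma s_{j,n}.$$
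In part (a), $C$ does not increase as $\bar\gamma$ decreases. Apply Lemma 12 with a rate between $a_s$ and $\lambda(\Delta)$. It gives (S) when $R\bar\gamma$ and $\kappa$ are small.

**Part (c).** By (a) and (20), all small constant steps satisfy (F) and $|\Delta(\gamma)-\Delta|\le C\gamma$. So $\gamma_p^\star>0$. Let $\bar\gamma<\gamma_p^\star$, and put $\Delta(0)=\Delta$.

It suffices to prove (F) and (S) locally. This means that each $g\in[0,\bar\gamma]$ has a neighbourhood such that the condition holds, with constants depending on $g$, on all time intervals during which the fast steps stay in that neighbourhood. Indeed, by compactness, $[0,\bar\gamma]$ splits into finitely many intervals, each contained in one such neighbourhood. A monotone sequence visits each of them during a single time interval, and we multiply the finitely many bounds.

We start with (F). At $g=0$, use (a). At $g>0$, choose $m$ with $[\Phi_{0,m}]\le1/4$ for the constant step $g$. The matrix $\Phi_{0,m}$ is a polynomial in the step sizes, and its coefficients have finite $[\cdot]$-norm. Hence $[\Phi_{j,j+m}]\le1/2$ whenever these $m$ steps are close to $g$. This proves (F) locally, and so globally.

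For (S), we claim that for each $g$ and $\eta>0$ there is a neighbourhood of $g$ such that
$$|\Delta_k-\Delta(g)|\le\eta+C_{g,\eta}e^{-a_ft_{j,k}}$$
whenever $\gamma_j,\dots,\gamma_{k-1}$ lie in it. At $g=0$, this is (20).

At $g>0$, take the neighbourhood inside $[g/2,\bar\gamma]$. If $k-j\ge m$, the terms $i<k-m$ of (2) sum to $O(e^{-a_fgm/2})$, and so does the corresponding tail of (8). Choose $m$ so that both are below $\eta/3$. The last $m$ terms of (2) form a fixed polynomial in $\gamma_{k-m},\dots,\gamma_{k-1}$. On a small neighbourhood it is within $\eta/3$ of its value at $(g,\dots,g)$. The case $k-j<m$ is absorbed by $C_{g,\eta}$.

This proves the claim. Lemma 12 with $M=\Delta(g)$, together with (10) and a small $\eta$, now gives (S) locally.

**Part (d).** Suppose such constants existed. Theorem 2 would give (F) and (S) for some $\beta=\kappa\gamma>0$. Letting $j\to\infty$ in the bound on $\Gamma_{j,j+m}$ gives
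$$|(I-\beta\Delta(\gamma))^m|\le Ke^{-a_s\beta m}.$$
Hence $\lambda(\Delta(\gamma))>0$ and $\gamma\in\mathcal G_p$, a contradiction. The last assertion follows from Theorem 1. ∎

*Remark.* Suppose that $[\Phi_{0,n}]$ is unbounded for the constant step $\gamma$, or that (F) holds and $\lambda(\Delta(\gamma))<0$. Then even the bound $\|z_n\|_p\le C(1+|z_0|)$ cannot hold uniformly in $n$, in the starting point and in small constant $\beta$. By scaling, it would give $[\Psi_{0,n}]\le C$. Letting $\beta\to0$ gives $[\Phi_{0,n}]\le C$. Under (F), Proposition 7 with $n=\lfloor T/\beta\rfloor$ also gives $|e^{-T\Delta(\gamma)}|\le C$ for all $T$.

### A.2 Proof of Corollary 4

Regularity gives $\beta_k\le\beta_ie^{cs_{k,i}}$ and $\gamma_k\le\gamma_ie^{cs_{k,i}}$ for $k\le i$. In particular, $\gamma_k\beta_i\le\beta_k\gamma_ie^{cs_{k,i}}$. By (10) and (11), it follows that
$$\omega_k\le C\beta_ke^{-as_{k,n}}.$$
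The same inequalities and $c<a$ give
$$\sigma(\omega)\le C\beta_n^\nu,\qquad\sigma(\omega')\le C\gamma_n^\nu,\qquad\sum_{k<n}(\omega_k+\omega_k')\gamma_k\le C\gamma_n.\tag{21}$$
For small $\kappa$ we have $\varrho e^{c\beta_0}\le\sqrt\varrho$. Therefore $\sum_{j<k}\rho_{k-j}(\beta_j+\gamma_j)\le CR\gamma_k$, and $\mathsf B(\omega+\omega')\le CR\gamma_n$. Substitute these bounds in (6) and (7). ∎

### A.3 Proof of Proposition 5

Let $z^\star=0$ and $V_0<\infty$. Under (P), put $\hat z_k=z_k+D_kP\hat H(X_k,z_k)$. Then
$$\hat z_{k+1}=(I-D_kA)\hat z_k+D_k(d_{k+1}+r_{k+1}),$$
where $d_{k+1}=\hat H(X_{k+1},z_k)-P\hat H(X_k,z_k)$ is a martingale difference and
$$r_{k+1}=A(\hat z_k-z_k)+D_k^{-1}D_{k+1}P\hat H(X_{k+1},z_{k+1})-P\hat H(X_{k+1},z_k).$$
We have $|d_{k+1}|\le C(1+|z_k|)$. Regularity gives $|r_{k+1}|\le C\gamma_k(1+|z_k|)$. Under (M), the same recursion holds with $\hat z=z$ and $r=0$.

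Choose $a'\in(a,\lambda(\Delta))$. By Theorem 3(a), the deterministic products of the matrices $I-D_kA$ satisfy (4) and (16) with rate $a'$. Put
$$m_n=\max_{k\le n}\frac{1+\|z_k\|_2}{1+e^{-as_{0,k}}V_0}\ge1.$$
Solve the recursion. Apply (12) to the terms $d_k$ and the triangle inequality to the terms $r_k$. Using (21), (10), (11) and $a'>a$, we get
$$\|\theta_n\|_2\le Ce^{-as_{0,n}}V_0+Cm_n\big(\beta_n^{1/2}+R\gamma_n+\gamma_0^{1/2}e^{-as_{0,n}}V_0\big).$$
The same bound holds for $\|z_n\|_2$, with $\gamma_n^{1/2}$ in place of $\beta_n^{1/2}$. Hence $m_n\le C+C\gamma_0^{1/2}m_n$. For small $\gamma_0$ this gives $m_n\le C$, and (9) follows. ∎

## Appendix B. Detailed Proofs for Section 4

### B.1 Proof of Theorem 8

Let $(\xi_k)$ be the stationary sign chain of Example 1. Let $(\zeta_k)$ be i.i.d. random signs independent of it, and put $X_k=(\xi_k,\zeta_k)$. Then H1 holds with $R=2$. With $Y_{k+1}=\zeta_{k+1}+\xi_{k+1}(\theta_k^{(2)}+w_k^{(2)})$ and zero initial values, let
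$$\begin{aligned}\theta^{(1)}_{k+1}&=(1-\beta_k)\theta^{(1)}_k+\beta_k(w^{(1)}_k+Y_{k+1}),&\theta^{(2)}_{k+1}&=(1-\beta_k)\theta^{(2)}_k+\beta_k\xi_{k+1},\\ w^{(1)}_{k+1}&=(1-\gamma_k)w^{(1)}_k+\gamma_kY_{k+1},&w^{(2)}_{k+1}&=(1-\gamma_k)w^{(2)}_k+\gamma_k\xi_{k+1}.\end{aligned}$$
Here $A_{11}=A_{22}=I$, $A_{21}=0$ and $z^\star=0$.

Choose $h\le\eta$ such that $1-x\ge e^{-(1+\eta)x}$ on $[0,h]$. Solving the recursions gives $\theta^{(1)}_n=\sum_{k<n}\tilde\omega_kY_{k+1}$, with deterministic weights $\tilde\omega_k\ge\omega_k$. Since $\mathbb E\xi_{k+1}\xi_{j+1}=\varrho^{k-j}$,
$$\mathbb EY_{k+1}\ge\sum_{j<k}((1-\eta)\varrho)^{k-j}(\beta_j+\gamma_j).$$
The sum $\sum\tilde\omega_k\zeta_{k+1}$ is centered and independent of the rest of $\theta^{(1)}_n$. Therefore
$$\mathbb E|\theta^{(1)}_n|^2\ge\sum_k\tilde\omega_k^2+(\mathbb E\theta_n^{(1)})^2\ge\sigma(\omega)^2+\mathsf B(\omega)^2.\qquad∎$$

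### B.2 Proof of Theorem 9

Constants may now depend on the problem, on the schedule and on $z_0$.

We have $|\Delta_k-\Delta(\gamma)|\le Ce^{-a_f\gamma k}$. By Lemma 12, the schedule restarted at a large time satisfies (S), with constants independent of that time. It also satisfies H3 with $\kappa$ as small as we wish. Theorem 1 therefore gives $\sup_k\|z_k\|_p<\infty$.

Put $r^\star=\infty$ if $\upsilon<1$, and $r^\star=c_\beta\lambda(\Delta(\gamma))$ if $\upsilon=1$. For $0\le r<r^\star$, Lemma 12 gives $|G_{k,n}|\le C(\beta_n/\beta_k)^re^{-cs_{k,n}}$ for some $c>0$. It follows that
$$\Big\|\sum_{k<n}\beta_kG_{k+1,n}Y_{k+1}\Big\|_p=O(\beta_n^r)\tag{22}$$
in each of two cases:

- $\|Y_{k+1}\|_p=O(\beta_k^r)$, by the triangle inequality;
- the $Y_k$ are martingale differences and $\|Y_{k+1}\|_p=O(\beta_k^{r-\nu})$, by (12) and $q(1-\nu)=1$.

**A martingale expansion.** The function $U$ is bounded and solves
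$$U=P\{\gamma\tilde A_{12}+U(I-\gamma\tilde A_{22})\}.\tag{23}$$
For i.i.d. data this reads $UA_{22}=A_{12}$, and $A_{22}$ is invertible by (F). This justifies the identities stated after (18).

Define
$$F(x,\theta)=H_1(x,\theta,0)-U(x)H_2(x,\theta,0),\qquad\chi(x,z)=\sum_{m\ge1}(P^mF-\mu F)(x,\theta)-\frac{U(x)w}\gamma.$$
Then $\mu F(\cdot,\theta)=-\Delta(\gamma)(\theta-\theta^\gamma)$, and $\chi$ is affine in $z$ with bounded coefficients. By (23), the function
$$M(x,x',z)=H_1(x',z)+\chi\big(x',\theta,w+\gamma H_2(x',z)\big)-\chi(x,z)+\Delta(\gamma)(\theta-\theta^\gamma)$$
has mean zero under $P(x,dx')$. It is affine in $z$.

Put $\hat\theta_k=\theta_k-\theta^\gamma+\beta_k\chi(X_k,z_k)$. Since $\|\theta_{k+1}-\theta_k\|_p=O(\beta_k)$ and $\beta_k-\beta_{k+1}=O(\beta_k^2)$,
$$\hat\theta_{k+1}=(I-\beta_k\Delta(\gamma))\hat\theta_k+\beta_kM(X_k,X_{k+1},z_k)+O_{L^p}(\beta_k^2).$$
Now (22) with $r=\nu$ proves (a).

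Start (18) from any $\mathcal F_0$-measurable $v_0\in L^p$. By (F) and (a), $\|w_k-v_k\|_p=O(\beta_k^\nu)$. Put $M_{k+1}=M(X_k,X_{k+1},(\theta^\gamma,v_k))$. It differs from $M(X_k,X_{k+1},z_k)$ by a martingale difference of norm $O(\beta_k^\nu)$. By (22), for all $0\le r\le2\nu$ with $r<r^\star$,
$$\theta_n-\theta^\gamma=\Xi_n+O_{L^p}(\beta_n^r),\qquad\Xi_n=\sum_{k<n}\beta_kG_{k+1,n}M_{k+1}.\tag{24}$$

For the lower bounds, let $\mathcal I$ consist of the last $\ell=\lfloor\eta/\beta_n\rfloor$ indices below $n$. For a small fixed $\eta$ and large $n$,
$$\beta_k\ge\beta_n,\qquad|G_{k+1,n}-I|\le1/2\qquad(k\in\mathcal I).\tag{25}$$

**Part (b).** We first show that $\Sigma_\gamma:=\lim_k\mathbb E[M_kM_k^\top]$ exists. Restarting (18) from zero at time $k-m$ changes $M_{k+1}$ by $O(e^{-cm})$ in $L^2$, uniformly in $k$. The second moment matrix of the modified variable is the mean of a fixed bounded function of $X_{k-m}$. It converges as $k\to\infty$ by H1. Letting $m\to\infty$ proves the claim.

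Now use (24) with some $r>1/2$, and the orthogonality of the $M_k$. Replacing $\mathbb E[M_kM_k^\top]$ by $\Sigma_\gamma$ costs $o(\beta_n)$, because
$$\beta_k^2|G_{k+1,n}|^2\le C\beta_n\beta_ke^{-cs_{k,n}}.$$
This inequality also bounds the leading sum by $C\beta_n$. By (25), that sum is at least $\ell\beta_n^2\operatorname{Tr}(\Sigma_\gamma)/4$.

**Part (c), upper bound.** Give $v_0$ the stationary law, independently of the data. This law exists by (F). For i.i.d. data,
$$M_{k+1}=F(X_{k+1},\theta^\star)-Z(X_{k+1})v_k,$$
and the first term is bounded. Put $r=1-1/\alpha<1/2$. Applying (24) with a moment exponent close to $\alpha$ shows that its remainder is $o(\beta_n^r)$ in every $L^p$, $p<\alpha$. So it suffices to estimate $\Xi_n$.

Split $M_{k+1}$ according to whether $|v_k|\le\beta_k^{-1/\alpha}$ or not. Both parts are martingale differences. By the tail assumption, the first has $L^2$ norm $O(\beta_k^{1/2-1/\alpha})$, and the second has $L^p$ norm $O(\beta_k^{1/p-1/\alpha})$. Apply (22) with moment exponents $2$ and $p$, respectively. This gives $\|\Xi_n\|_p=O(\beta_n^r)$.

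**Part (c), lower bound.** Let $v^*=\max_{k\in\mathcal I}|v_k|$. The lower Burkholder inequality and (25) give
$$\|\Xi_n\|_p\ge c\beta_n\Big\|\max_{k\in\mathcal I}|M_{k+1}|\Big\|_p.$$
By compactness, $\inf_{|u|=1}\mathbb E|Z(X_1)u|>0$. Since $Z$ is bounded, $\mathbb P(|Z(X_1)u|\ge c|u|)\ge c$ for some $c>0$ and all $u$.

For $y>0$, let $\tau$ be the first $k\in\mathcal I$ with $|v_k|>y$, and $\tau=\infty$ if there is none. Conditioning at $\tau$ gives
$$\mathbb P\Big(\max_{k\in\mathcal I}|Z(X_{k+1})v_k|>cy\Big)\ge c\,\mathbb P(v^*>y).$$
Integrating over $y$ yields
$$\|\Xi_n\|_p\ge c\beta_n(\|v^*\|_p-C).\tag{26}$$

Now take $y=\ell^{1/\alpha}$. Given $\mathcal F_\tau$, the variable $v_{\tau+m}-\Phi_{\tau,\tau+m}v_\tau$ has the law of $v_m-\Phi_{0,m}v_0$. By (F), Markov's inequality and the tail assumption, on $\{\tau<\infty\}$,
$$\mathbb P(|v_{\tau+m}|>y\mid\mathcal F_\tau)\le Ce^{-cm}\frac{1+|v_\tau|^p}{y^p}+\frac C\ell.$$
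Sum over $0\le m<\ell$, and use $1\le y<|v_\tau|\le v^*$. We obtain
$$c\le\ell\,\mathbb P(|v_0|>y)=\mathbb E\,\#\{k\in\mathcal I:|v_k|>y\}\le Cy^{-p}\,\mathbb E(v^*)^p.$$
Thus $\|v^*\|_p\ge c\beta_n^{-1/\alpha}$, and (26) completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 10.** *Under H3 and $\kappa(1+\bar\gamma)\le1$, the bounds (10) hold with $C$ depending only on $c$ and $\bar\gamma$.*

*Proof.* Group the indices by the integer part $m$ of the clock in the exponent. Each group is an interval. For the fast clock, a group has $\sum\gamma_k\le1+\bar\gamma$, and so $\sum\beta_k\le\kappa(2+\bar\gamma)$ by H3. For the slow clock, a group has $\sum\beta_k\le2$. Multiply by $e^{-cm}$ and sum over $m$. ∎

**Lemma 11.** *Let $C_1\ge1$, $0<a<a'$ and $h>0$. There are $T,\eta>0$, depending only on these numbers, with the following property. Let $(u_k)$ have increments in $[0,h]$, and let $g\ge0$ satisfy $g(j,n)\le g(j,k)g(k,n)$ for $j\le k\le n$. If*
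$$g(j,n)\le C_1e^{-a'(u_n-u_j)}+\eta\qquad\text{whenever }u_n-u_j\le T,$$
*then $g(j,n)\le2C_1e^{-a(u_n-u_j)}$ for all $j\le n$.*

*Proof.* Take $T_0=\log(2C_1)/(a'-a)$, $T=T_0+h$ and $\eta=e^{-a'T}$. On an interval of clock length $u\le T$ we have $g\le2C_1e^{-a'u}$. This is at most $e^{-au}$ when $u\ge T_0$. Cut $[j,n]$ into intervals with clock lengths in $[T_0,T]$ and one shorter interval, and multiply the bounds. ∎

**Lemma 12.** *If $0<a<\lambda(M)$, there are $C,h>0$ such that, for all $\eta_i\in[0,h]$ and all matrices $M_i$,*
$$\Big|\prod_i(I-\eta_iM_i)\Big|\le C\exp\Big(-a\sum_i\eta_i+C\sum_i\eta_i|M_i-M|\Big).$$

*Proof.* Take $a'\in(a,\lambda(M))$. The Lyapunov equation for $M-a'I$ provides an inner product with $\langle Mu,u\rangle_*\ge a'|u|_*^2$. For small $\eta_i$, it follows that
$$|I-\eta_iM_i|_*\le1-a\eta_i+C\eta_i|M_i-M|.$$
Multiply these bounds and return to the Euclidean norm. ∎
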